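# SHARP COMPLEMENTARY ERROR BOUNDS FOR NEWTON'S METHOD ON CONCAVE SEMILINEAR EQUATIONS WITH A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine how fast, in the worst case, the error bounds from Daniel's complementary principle [3] close along Newton's iteration. The model problem, taken from the examples in [3], is

$$u''=c(t,u)\ \text{ in }(0,1),\qquad u(0)=u(1)=0, \tag{1}$$

with $c$ concave in $u$ and $-\pi^2<\gamma\le c_u\le k$. After one step the undamped Newton iterates $u_n$ increase to the solution $\hat u$. The principle attaches to each of them a function $v_n\ge\hat u$ and a computable gap $f(u_n)-f^*(u_n)$ that bounds the error in energy.

Counting from that first step, we show that $n$ further steps multiply $v_n-u_n$ at every point by at most

$$\left(1-Q^{-1/n}\right)^n,\qquad Q=\frac{\sinh\sqrt k\,/\sqrt k}{\sinh\sqrt\gamma\,/\sqrt\gamma}.$$

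This factor is best possible for every $n$, $\gamma$ and $k$. Our main theorem allows any positive definite self-adjoint operator with a maximum principle, in any dimension. It involves a condition number $\kappa$, which for (1) is $(\pi^2+k)/(\pi^2+\gamma)$. Over this class, the worst-case number of steps needed to reduce the gap by a factor $\varepsilon\le\frac12$ is

$$(2+o(1))\,\frac{\sqrt\kappa}{\log\kappa}\,\operatorname{arccosh}\frac1{\sqrt\varepsilon}\qquad(\kappa\to\infty).$$

Monotone and locally quadratic convergence are classical [1, 8], as are the two-sided and variational bounds [3, 13, 14]. For later work on related Bellman equations see [2, 4]. The best global, dimension-independent estimate we know for the iteration comes from comparison with Picard's method, as in [9], and gives order $\kappa$ steps per digit. The general theory of damped Newton methods [5] does not improve on this, while order $\sqrt\kappa$ can be reached by using momentum [7]. We find that the unmodified iteration is faster than this by exactly a logarithm.

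Several ideas are borrowed. Inequality (13) below extends Radzik's inequality for one scalar equation [10]. Determinants serve as potentials for quasi-Newton methods in [12]. Estimating the energy of a logarithm is a device of Moser [6]. Our examples imitate the slowly moving free boundary seen in policy iteration for obstacle problems [2, 11].

## 2. THE MAIN THEOREM

Let $X$ be a finite measure space, and let $(\cdot,\cdot)$ be the inner product of real $L_2(X)$. We consider the equation $Pu+b(t,u)=0$ under two hypotheses.

(H1) $P$ is self-adjoint, $(Pu,u)\ge\mu(u,u)$ with $\mu>0$, and $(P+\lambda)^{-1}$ preserves nonnegativity for every $\lambda\ge0$.

(H2) $b$ is measurable in $t$, concave and continuously differentiable in $u$, $b(\cdot,0)$ is in $L_2(X)$, and $0\le b_u\le K$.

We put $\kappa=1+K/\mu$. Hypothesis (H1) holds for $-\Delta$ with Dirichlet conditions on any bounded domain. It also holds for symmetric positive definite matrices with nonpositive off-diagonal entries. For (1) we take $P=-D^2+\gamma$, $b=c-\gamma u$ and $K=k-\gamma$.

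The solution $\hat u$ minimizes

$$f(u)=\tfrac12\|P^{1/2}u\|^2+\int_X\int_0^{u(t)}b(t,x)\,dx\,dt .$$

For $w$ in the domain of $P$ let $r(w)=-Pw-b(\cdot,w)$. With $P_w=P$ and no constraints, the construction in [3] gives

$$v_w=w+P^{-1}r(w),\qquad g(w)\equiv f(w)-f^*(w)=\tfrac12\big(r(w),P^{-1}r(w)\big).$$

Here $f^*(w)$ is the minimum obtained when the convex integral term of $f$ is replaced by its tangent at $w$. Hence

$$\tfrac12\|P^{1/2}(w-\hat u)\|^2\le f(w)-f(\hat u)\le g(w).$$

Newton's iteration, started in the domain of $P$, is

$$u_{j+1}=u_j+d_j,\qquad (P+a_j)d_j=r_j,\qquad a_j=b_u(\cdot,u_j),\qquad r_j=r(u_j).$$

We write $v_j$ for $v_{u_j}$. By concavity,

$$r_{j+1}=b(\cdot,u_j)+a_jd_j-b(\cdot,u_{j+1})\ge0, \tag{2}$$

so the assumption $r_0\ge0$ made below costs at most one step.

**Theorem 1.** Let (H1) and (H2) hold, and let $r_0\ge0$. For $0<\varepsilon<1$ put $L=\operatorname{arccosh}(\varepsilon^{-1/2})$. If $n\ge1$ and $g(u_{n+1})>\varepsilon g(u_0)$, then

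$$n\log\frac n{5L}\le L\sqrt{\kappa-1}. \tag{3}$$

Let $N(\kappa,\varepsilon)$ be the least $N$ such that $g(u_n)\le\varepsilon g(u_0)$ for all $n\ge N$ and all such problems with condition number $\kappa$. Then, uniformly for $0<\varepsilon\le\frac12$,

$$N(\kappa,\varepsilon)=(2+o(1))\,\frac{L\sqrt\kappa}{\log\kappa}\qquad(\kappa\to\infty). \tag{4}$$

Formula (4) remains true if the requirement defining $N$ is weakened to $f(u_n)-f(\hat u)\le\varepsilon g(u_0)$.

*Proof:* We prove (3) and the upper estimate in (4) here. The lower estimate is Example B of Section 3.

*(a) A linear majorant.* If $0\le a\le K$, then

$$(P+a)^{-1}=\sum_{i\ge0}\big[(P+K)^{-1}(K-a)\big]^i(P+K)^{-1}$$

preserves nonnegativity. Thus $d_j\ge0$ and $\Delta_j\equiv a_j-a_{j+1}\ge0$. By (2) and concavity,

$$0\le r_{j+1}\le\Delta_jd_j. \tag{5}$$

Also $(P+a)(\hat u-u_j)=r_j$ for a difference quotient $a$ of $b$. This gives first $\hat u\ge u_j$ and then $\hat u\le v_j$.

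Let $M_j=P+a_j$ and define

$$s_0=r_0,\qquad x_j=M_j^{-1}s_j,\qquad s_{j+1}=\Delta_jx_j, \tag{6}$$

$$p_j=P^{-1}s_j,\qquad G_j=(s_j,p_j),\qquad E_j=(s_j,x_j).$$

By induction $0\le r_j\le s_j$. Hence $2g(u_j)\le G_j$, with equality for $j=0$. It therefore suffices to deduce (3) from $G_{n+1}>\varepsilon G_0$, for arbitrary $s_0\ge0$ and $K\ge a_0\ge\dots\ge a_{n+1}\ge0$.

We reduce this assertion to matrices. First replace $P$ by the bounded operator $P_\lambda=\lambda-\lambda^2(P+\lambda)^{-1}$. Since $P_\lambda^{-1}=P^{-1}+\lambda^{-1}$, all the inverses above converge in norm as $\lambda\to\infty$. The lower bound $\lambda\mu/(\lambda+\mu)$ of $P_\lambda$ tends to $\mu$.

Next compress $P_\lambda$ to the step functions on a finite partition of $X$, and replace $s_0$ and the $a_j$ by their cell averages. These are Galerkin approximations for bounded positive definite operators, so the $G_j$ converge under refinement. The strict inequality $G_{n+1}>\varepsilon G_0$ survives both approximations. In the basis of normalized indicator functions, the compressed operator has nonpositive off-diagonal entries by (H1).

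From now on $P$ is such a matrix, $(\cdot,\cdot)$ is the Euclidean inner product, and $G_0=1$. Products of vectors are taken componentwise.

*(b) A weight.* From $s_{j+1}\le a_jx_j=s_j-Px_j$ we obtain $p_{j+1}\le p_j-x_j$. For $i\le j$ it follows that $(s_i,p_j)=(p_i,s_j)\ge G_j$. Therefore

$$G_{j+1}\le(s_j,p_{j+1})\le G_j-E_j,\qquad (s_i,p_j)\ge\min(G_i,G_j). \tag{7}$$

In particular $\varepsilon<G_j\le1$ for $0\le j\le n+1$.

Let $\tau=\tanh L=\sqrt{1-\varepsilon}$. Define the increasing function

$$\beta(\sigma)=\sqrt{\tau^2-(1-\sigma)^2}\qquad(\varepsilon\le\sigma\le1),$$

and extend it linearly to $[0,\varepsilon]$ with $\beta(0)=0$. Direct calculation gives

$$\beta(\varepsilon)=\frac{\tau}{\cosh L},\qquad\int_0^1\beta'(\sigma)^2\,d\sigma=\tau L,\qquad\int_\varepsilon^1\frac{d\sigma}{\beta(\sigma)^2}=\frac L\tau .$$

Choose $\xi_0,\dots,\xi_{n+1}\ge0$ to maximize

$$2\sum_j\xi_j\beta(G_j)-\sum_{i,j}\xi_i\xi_j(s_i,p_j).$$

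The maximum exists because every $(s_i,p_j)$ is positive. Put $\phi=\sum\xi_jp_j$, so that $\phi\ge0$ and $P\phi\ge0$. The optimality conditions are $(\phi,s_j)\ge\beta(G_j)$ and $(P\phi,\phi)=\sum\xi_j\beta(G_j)$.

Let $\Xi(\sigma)$ be the sum of those $\xi_j$ for which $G_j\ge\sigma$. Then, using (7),

$$(P\phi,\phi)=\int_0^1\beta'\,\Xi\,d\sigma,\qquad\int_0^1\Xi^2\,d\sigma=\sum_{i,j}\xi_i\xi_j\min(G_i,G_j)\le(P\phi,\phi).$$

By the Schwarz inequality $(P\phi,\phi)\le\int_0^1(\beta')^2\,d\sigma$. We have thus arranged that

$$R_j\equiv(\phi,s_j)\ge\beta(G_j),\qquad(P\phi,\phi)\le\tau L. \tag{8}$$

*(c) The loss in one step.* Put $V_j=(\Delta_j\phi,\phi)$. We claim that

$$\delta_j\equiv1-\frac{R_{j+1}}{R_j}\ \ge\ \exp\left(-1-\frac{\sqrt{E_{j+1}V_j}}{R_j}\right). \tag{9}$$

The proof uses only $P\phi\ge0$ and $R_j>0$. By continuity we may assume that every component of $P\phi$ is positive.

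The vector $\psi=M_j^{-1}M_{j+1}\phi$ is then positive, and $\phi-\psi=M_j^{-1}\Delta_j\phi\ge0$. So $\psi=\phi e^{-\zeta}$ with $\zeta\ge0$. By symmetry,

$$(s_j,\psi)=(x_j,M_{j+1}\phi)=R_j-R_{j+1}.$$

Hence $R_{j+1}\le R_j$, and Jensen's inequality with the weights $s_j\phi/R_j$ gives

$$\delta_j\ge\exp\big(-(s_j,\phi\zeta)/R_j\big). \tag{10}$$

For indices $t\ne t'$ define the nonnegative numbers

$$m_{tt'}=-P_{tt'}\phi_t\phi_{t'},\qquad m_t=\phi_t(M_{j+1}\phi)_t .$$

Every vector $h$ satisfies

$$\phi_t\,[M_{j+1}(\phi h)]_t=\sum_{t'\ne t}m_{tt'}(h_t-h_{t'})+m_th_t. \tag{11}$$

Take $h=e^{-\zeta}$ and use $M_{j+1}\psi+\Delta_j\psi=M_{j+1}\phi$. After multiplication by $e^{\zeta_t}$ this becomes

$$(\Delta_j\phi^2)_t=\sum_{t'\ne t}m_{tt'}\big(e^{\zeta_t-\zeta_{t'}}-1\big)+m_t\big(e^{\zeta_t}-1\big). \tag{12}$$

We draw two conclusions from (12). First, since $e^x-1\ge x$, comparison with (11) for $h=\zeta$ shows that

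$$M_{j+1}(\phi\zeta)\le\Delta_j\phi .$$

Second, sum (12) over $t$. We have $e^x+e^{-x}-2\ge x^2$ for all $x$, and $e^x-1\ge x^2$ for $x\ge0$. Therefore

$$V_j\ge\sum_{t<t'}m_{tt'}(\zeta_t-\zeta_{t'})^2+\sum_tm_t\zeta_t^2=\big(M_{j+1}(\phi\zeta),\phi\zeta\big).$$

Now $s_j=M_{j+1}x_j+s_{j+1}$. The two conclusions and the Schwarz inequality yield

$$(s_j,\phi\zeta)=\big(x_j,M_{j+1}(\phi\zeta)\big)+(s_{j+1},\phi\zeta)\le R_{j+1}+\sqrt{E_{j+1}V_j}.$$

Together with (10), this proves (9).

*(d) Summation.* All sums are over $0\le j\le n-1$. Since $\sum\Delta_j\le K$, we get from (8) that

$$\sum V_j\le K(\phi,\phi)\le(\kappa-1)\tau L .$$

By (7), (8) and the monotonicity of $\beta$,

$$\sum\frac{E_{j+1}}{R_j^2}\le\sum\frac{G_{j+1}-G_{j+2}}{\beta(G_{j+1})^2}\le\frac L\tau .$$

Thus (9) and the Schwarz inequality give

$$\sum\log(1/\delta_j)\le n+L\sqrt{\kappa-1}.$$

On the other hand, $R_0^2\le(P\phi,\phi)G_0\le\tau L$ and $R_n\ge\tau/\cosh L$. Since $L\le\sinh L$,

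$$\sum\delta_j\le\log\frac{R_0}{R_n}\le\frac32\log\cosh L\le\frac{3L}2 .$$

The inequality of the arithmetic and geometric means now gives $\sum\log(1/\delta_j)\ge n\log\frac{2n}{3L}$. As $3e/2<5$, inequality (3) follows.

Finally, $\nu=n/L$ satisfies $\nu\log(\nu/5)\le\sqrt\kappa$, so $\nu\le(2+o(1))\sqrt\kappa/\log\kappa$. For $\varepsilon\le\frac12$ we have $L>0.88$, so a bounded number of additional steps is absorbed in the $o(1)$. This proves the upper estimate in (4). It also covers the weaker requirement, because $f(u_n)-f(\hat u)\le g(u_n)$.

Q.E.D.

**Remarks:**

i) The Picard iteration in [3] uses $P+K$ in place of $P+a_j$. On (1) its contraction factor can be as large as $1-1/\kappa$. For a linear problem with Hessian between $P$ and $\kappa P$, the Chebyshev iteration needs about $\frac12L\sqrt\kappa$ steps in the worst case. Formula (4) has the same dependence on $\varepsilon$ and is smaller by the factor $4/\log\kappa$. This does not contradict the lower bounds for gradient methods [7], since each Newton step inverts a new operator.

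ii) If $b$ is convex in $u$, the substitution $u\mapsto-u$ gives the same theorem for decreasing iterates. The bound $b_u\le K$ in (H2) is needed only for $u\ge u_0(t)$, since $b$ can be continued affinely below $u_0$.

iii) The lower estimate concerns the undamped Newton iteration, and we claim nothing for other methods. We have not found $N(\kappa,\varepsilon)$ exactly for fixed $\kappa$.

iv) For the two-point problem (1), the pointwise enclosure admits an exact answer, which we give next. We read $\sinh\sqrt x/\sqrt x$ as an entire function of $x$, so that $Q$ is defined for all $\gamma>-\pi^2$.

**Theorem 2.** In problem (1) let $-\pi^2<\gamma<k$, let $b=c-\gamma u$ satisfy (H2) with $K=k-\gamma$, and let $r_0\ge0$. Put $\theta_n=(1-Q^{-1/n})^n$, with $Q$ as in Section 1. Then for all $n\ge1$ and all $t$ in $[0,1]$,

$$0\le\hat u(t)-u_n(t)\le v_n(t)-u_n(t)\le\theta_n\,[v_0(t)-u_0(t)],$$

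and $g(u_n)\le\theta_n^2\,g(u_0)$. For every $n$, $\gamma$ and $k$, the constant $\theta_n$ in the pointwise estimate is best possible. This is so even if one asks only for a bound on $\hat u-u_n$ and allows only infinitely differentiable $c$.

*Proof:* For $0\le a\le K$, let $y_a$ and $z_a$ solve $y''=(\gamma+a)y$ with

$$y_a(0)=0,\quad y_a'(0)=1,\qquad z_a(1)=0,\quad z_a'(1)=-1 .$$

Because $\gamma>-\pi^2$, both are positive in $(0,1)$, and so is their Wronskian $W(a)=y_a'z_a-y_az_a'=y_a(1)$. We have $Q=W(K)/W(0)$. The kernel of $(P+a)^{-1}$ is

$$\Gamma_a(t,t')=y_a(\min(t,t'))\,z_a(\max(t,t'))/W(a).$$

Let $a\ge\tilde a$. The function $y_a'y_{\tilde a}-y_ay_{\tilde a}'$ vanishes at $0$ and has derivative $(a-\tilde a)y_ay_{\tilde a}\ge0$. So $y_a/y_{\tilde a}$ increases from its limit $1$ at $t=0$. Hence $y_a\ge y_{\tilde a}$, and likewise $z_a\ge z_{\tilde a}$. Both $W(a)$ and $W(a)\Gamma_a$ therefore increase with $a$.

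With $q_j=W(a_{j+1})/W(a_j)\le1$, it follows that

$$d_j\ge q_j(P+a_{j+1})^{-1}r_j .$$

By (5), $r_{j+1}\le r_j-(P+a_{j+1})d_j$. Applying $P^{-1}$, we find

$$P^{-1}r_{j+1}\le P^{-1}r_j-(I+P^{-1}a_{j+1})d_j\le(1-q_j)P^{-1}r_j .$$

In other words,

$$v_{j+1}-u_{j+1}\le\left(1-\frac{W(a_{j+1})}{W(a_j)}\right)(v_j-u_j). \tag{13}$$

Since $q_0\cdots q_{n-1}\ge1/Q$, two applications of the inequality of the means give

$$\prod_{j<n}(1-q_j)\le\Big(1-\frac1n\sum_{j<n}q_j\Big)^n\le\theta_n .$$

This proves the pointwise estimate. For the gap, symmetry gives

$$(r_n,P^{-1}r_n)\le\theta_n(r_n,P^{-1}r_0)=\theta_n(P^{-1}r_n,r_0)\le\theta_n^2(P^{-1}r_0,r_0).$$

That $\theta_n$ cannot be lowered is Example A of Section 3.

Q.E.D.

## 3. EXAMPLES

One construction shows that both theorems are sharp. Let $P=-D^2+\gamma$ on $(0,1)$ and $K=k-\gamma>0$. We impose either Dirichlet conditions with $\gamma>-\pi^2$, or Neumann conditions with $\gamma>0$. In the Neumann case we normalize

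$$y_a(0)=z_a(1)=1,\qquad y_a'(0)=z_a'(1)=0 .$$

Then $W(a)=y_a'(1)$, and the formula for $\Gamma_a$ is unchanged. In both cases, integrating the derivative of $y_{\tilde a}'z_a-y_{\tilde a}z_a'$ gives

$$W(a)-W(\tilde a)=\int_0^1(a-\tilde a)\,y_{\tilde a}z_a\,dt. \tag{14}$$

We write $y$, $z$, $\Gamma$ for the functions belonging to $a=0$.

We first choose data for the linear recursion (6). Fix $n\ge1$ and $0<\alpha<\omega<1$. For points $\alpha=t_0<\dots<t_n=\omega$, let $a_j$ equal $K$ on $(t_j,\omega)$ and zero elsewhere. Thus $a_n=0$. Put $Q_0=W(a_0)/W(0)$. By (14), $W(a_j)$ is a continuous, strictly decreasing function of $t_j$. We can therefore choose the $t_j$ so that

$$W(a_{j+1})/W(a_j)=Q_0^{-1/n}\qquad(0\le j<n).$$

Let $s_0$ be the unit point mass at $\alpha$, and put $I_j=\int y\,s_j$. Each $s_j$ is supported in $[\alpha,t_j]$, where $y_{a_j}=y$. Hence $x_j=I_jz_{a_j}/W(a_j)$ on $[t_j,1]$. Since $y_{a_{j+1}}=y$ on the support of $\Delta_j$, identity (14) yields

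$$I_{j+1}=\frac{I_j}{W(a_j)}\int_0^1\Delta_j\,y_{a_{j+1}}z_{a_j}\,dt=\big(1-Q_0^{-1/n}\big)I_j .$$

Now $p_j(\omega)=I_jz(\omega)/W(0)$ and $G_0=\Gamma(\alpha,\alpha)$. The Schwarz inequality for the positive definite kernel $\Gamma$ gives $p_n(\omega)^2\le\Gamma(\omega,\omega)G_n$. With $\theta=(1-Q_0^{-1/n})^n$ we conclude that

$$\frac{p_n(\omega)}{p_0(\omega)}=\theta,\qquad\frac{G_n}{G_0}\ge\theta^2\,\frac{y(\alpha)z(\omega)}{y(\omega)z(\alpha)}. \tag{15}$$

Next we realize these ratios, as closely as we please, by a smooth equation. Convolve $s_0$ and all the $a_j$ with one narrow, smooth, compactly supported probability density. This preserves $K\ge a_0\ge\dots\ge a_n=0$ and keeps all supports in a compact interval $J\subset(0,1)$. As the density narrows, the $a_j$ converge in $L_1$ and the kernels $\Gamma_{a_j}$ converge uniformly. So the ratios in (15) change arbitrarily little. Fix such smooth data. Each $x_j$ is then positive on $J$.

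For small $\eta>0$ define $u_0=0$, $r_0=s_0$, and for $0\le j<n$

$$d_j=(P+a_j)^{-1}r_j,\qquad u_{j+1}=u_j+d_j,\qquad r_{j+1}=\Delta_j\,(d_j-\eta/2).$$

As $\eta\to0$ we have $d_j\to x_j$ and $r_j\to s_j$ uniformly. For small $\eta$, therefore, $d_j\ge\eta$ on $J$, and all the $r_j$ and $d_j$ are nonnegative.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\int_0^1\chi=\frac12$. Define $b$ by

$$b(t,0)=-r_0(t),\qquad b_u(t,u)=a_0(t)-\sum_{j<n}\Delta_j(t)\,\chi\!\left(\frac{u-u_j(t)}\eta\right).$$

This function is infinitely differentiable in both variables and satisfies (H2). It has $b_u(\cdot,u_j)=a_j$, and

$$\int_{u_j(t)}^{u_{j+1}(t)}\big[a_j(t)-b_u(t,u)\big]\,du=\Delta_j(t)\,[d_j(t)-\eta/2].$$

By (2) and induction, $u_0,\dots,u_n$ are exactly the Newton iterates for $c=b+\gamma u$, and the $r_j$ are their residuals.

Moreover $b_u=0$ for $u\ge u_n(t)$. Hence $\hat u=v_n$ and $f(\hat u)=f^*(u_n)$, so at step $n$ the bounds equal the true errors. The quotients

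$$\frac{\hat u(\omega)-u_n(\omega)}{v_0(\omega)-u_0(\omega)}\qquad\text{and}\qquad\frac{f(u_n)-f(\hat u)}{g(u_0)}=\frac{g(u_n)}{g(u_0)} \tag{16}$$

thus come arbitrarily close to the two ratios in (15).

**A)** Take Dirichlet conditions, and let $\alpha\to0$ and $\omega\to1$. Then $Q_0\to Q$, so the first quotient in (16) approaches $\theta_n$. This completes the proof of Theorem 2.

The number of steps that guarantees a pointwise reduction of the enclosure by a factor $\varepsilon$ is therefore exactly the least $n$ with $\theta_n\le\varepsilon$. If $n\sim C\log Q/\log\log Q$ as $Q\to\infty$, then $nQ^{-1/n}$ tends to $0$ for $C<1$ and to $\infty$ for $C>1$. For fixed $\gamma$ and fixed $0<\varepsilon<1$, this number is consequently asymptotic to $2\sqrt k/\log k$.

For instance, with $\gamma=0$, $k=10^6$ and $\varepsilon=10^{-6}$, it is $316$. The Picard factor $1-1/\kappa$ would call for about $1.4\times10^6$ steps.

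The delay also appears in the energy. Let $\gamma=0$, fix $\alpha<\frac12$, and take $\omega=1-\alpha$. Then $y(t)=t$, $z(t)=1-t$, and

$$Q_0\ge y_{a_0}(\omega)\ge\alpha\cosh\big((1-2\alpha)\sqrt k\big).$$

For $n=\lfloor2(1-2\alpha)\sqrt k/\log k\rfloor$ we have $Q_0^{-1/n}=O(k^{-1/2})$, so $\theta\to1$ as $k\to\infty$. After these $n$ steps, $f(u_n)-f(\hat u)$ can still be at least $\alpha^2/(1-\alpha)^2-o(1)$ times the initial gap. The order $\sqrt\kappa/\log\kappa$ in Theorem 1 is thus attained within problem (1).

**B)** To obtain the constant in (4), take Neumann conditions. Let $0<\varepsilon\le\frac12$ and $\log\kappa\ge10$, and set

$$\ell=\Big(1-\frac5{\log\kappa}\Big)L,\qquad\gamma=\ell^2,\qquad k=\kappa\ell^2,\qquad n=\left\lfloor\frac{2\ell(\sqrt\kappa-1)}{\log\kappa}\right\rfloor .$$

Here $\mu=\gamma$, so the condition number is $\kappa$. We have $y(t)=\cosh\ell t$ and $z(t)=\cosh\ell(1-t)$. As $\alpha\to0$ and $\omega\to1$,

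$$\frac{y(\alpha)z(\omega)}{y(\omega)z(\alpha)}\to\frac1{\cosh^2\ell},\qquad Q_0\to\frac{\sqrt\kappa\,\sinh(\ell\sqrt\kappa)}{\sinh\ell}\ge e^{\ell(\sqrt\kappa-1)} .$$

The limiting value of $\theta$ therefore satisfies

$$\theta\ge\big(1-\kappa^{-1/2}\big)^n\ge\exp\Big(-\frac n{\sqrt\kappa-1}\Big)\ge\exp\Big(-\frac{2L}{\log\kappa}\Big).$$

Since $\ell\ge L/2>0.44$, we have $\tanh\ell>0.4$, and so

$$\frac{\cosh L}{\cosh\ell}\ge e^{(L-\ell)\tanh\ell}>\exp\Big(\frac{2L}{\log\kappa}\Big).$$

It follows that $\theta^2/\cosh^2\ell>1/\cosh^2L=\varepsilon$. By (15) and (16), there is a smooth equation for which

$$g(u_n)=f(u_n)-f(\hat u)>\varepsilon\,g(u_0).$$

Hence $N(\kappa,\varepsilon)>n=(2-o(1))L\sqrt\kappa/\log\kappa$, uniformly for $0<\varepsilon\le\frac12$ and under either definition of $N$. This completes the proof of Theorem 1.
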